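# A Short Proof of Double Robustness for Proximal Synthetic Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal synthetic control methods estimate the effect of an intervention on one unit by using the outcomes of untreated units as proxies for a hidden confounder. Qiu et al. (2022) showed that a generalized method of moments estimator of this effect is consistent and asymptotically normal when either of two working models is correct. Their proof calls on general theory in which these two conclusions have different proofs. We give a self-contained proof in which one observation yields both: limit points of minimizers minimize the limiting criterion. We apply it on a single sample path, first at the original scale and then after dividing by a quantity that includes the unknown remainder. The rescaled estimator is bounded by construction, so we need neither a first-order condition for the estimator nor a preliminary rate of convergence.

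## 1 Introduction

### 1.1 Background

When a policy is adopted by a single region, its effect has to be inferred from the history of that region and from regions without the policy. Synthetic control methods use the untreated regions to predict the missing untreated outcome (Abadie et al., 2010). Shi et al. (2021) connected these methods to proximal causal inference (Miao et al., 2018; Cui et al., 2024) through an outcome bridge function. Qiu et al. (2022) added a treatment bridge function, which reweights the pre-treatment data. Their Theorem 2 identifies the average treatment effect for the treated unit (ATT) when either bridge is correct. Their main result, Theorem 3, gives consistency and asymptotic normality of the resulting generalized method of moments (GMM) estimator.

For the asymptotics, Qiu et al. cite Wooldridge (1994), and their supplement writes out the argument for a nonstationary variant. It is the classical one (Hansen, 1982; Newey and McFadden, 1994), which is also used in recent work on time series (Glinnan, 2026). Consistency comes from uniform convergence of the criterion and separation of its minimum. Normality then needs a second argument, which differentiates the criterion, expands the first-order condition and inverts a random matrix.

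Other proofs compare values of the criterion and avoid the first-order condition (Pakes and Pollard, 1989, Theorem 3.3; van der Vaart and Wellner, 1996, Section 3.2). They pay with an extra step: the rate of convergence must be proved before the limit distribution can be found.

### 1.2 Our contribution

We prove Theorems 2 and 3 of Qiu et al. (2022) without citing any result on proxies or on GMM. The simplification is that normality follows by repeating the proof of consistency at a smaller scale. Compared with the classical proof, we need no argmin theorem, we never differentiate the sample criterion, and we invert no random matrix. Compared with the proofs by comparison, we need no rate step. The reason is our choice of scale, which includes the remainder that we want to bound.

The ingredients have precedents. The identification step is the familiar bias calculation for doubly robust functionals (Rotnitzky et al., 2021; for proxies, see Kallus et al., 2021, and Bai et al., 2026), and we claim no novelty for it. Jennrich (1969) proved consistency through limit points, Birch (1964) derived a limit law from a deterministic expansion of an estimator, and Chernoff (1954) replaced a model by its local approximation. Dividing by an unknown error and extracting a limit is a standard device in optimization (Bonnans and Shapiro, 2000). Our contribution is to use that device so that one comparison proves both halves of the theorem. We do not know an earlier proof for GMM arranged in this way.

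## 2 Problem setup

There are $T$ periods, and the unit of interest is treated after period $T_0$. Both numbers are nonrandom, and $T_0/T\to\gamma\in(0,1)$ as $T\to\infty$. We write $t_-$ for any time with $t_-\le T_0$ and $t_+$ for any time with $t_+>T_0$. The potential outcomes $Y_t(0)$ and $Y_t(1)$ are random, and we observe $Y_{t_-}=Y_{t_-}(0)$ and $Y_{t_+}=Y_{t_+}(1)$. The ATT is
$$\phi^*(t_+)=E\{Y_{t_+}(1)-Y_{t_+}(0)\}.$$
In limit statements $t_+$ is a fixed date, and the sample grows on both sides of the intervention.

We also observe proxies $W_t$ and $Z_t$ for a hidden confounder $U_t$. Throughout, the outcomes and the variables $h(W_t)$ and $q(Z_{t_-})$ below are integrable, and the expectations in our statements are assumed to exist. We write $|\cdot|$ for the Euclidean norm and $|x|_M=(x^\top Mx)^{1/2}$ for positive definite $M$.

## 3 Review of confounding bridge functions

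We keep the numbering of Qiu et al. (2022) for Conditions 1–6.

**Condition 1.** For every $t_-$, $Z_{t_-}$ is independent of $(Y_{t_-},W_{t_-})$ given $U_{t_-}$.

**Condition 2.** Some function $h^*$ satisfies $E\{Y_t(0)-h^*(W_t)\mid U_t\}=0$ for every $t$.

**Condition 3.** The conditional law of $(Y_t(0),W_t)$ given $U_t$ does not depend on $t$.

**Condition 4.** The law of $U_{t_+}$ does not depend on $t_+$.

**Condition 5.** Some function $q^*$ satisfies, for every $t_-$ and $t_+$,
$$P_{U_{t_+}}\ll P_{U_{t_-}},\qquad E\{q^*(Z_{t_-})\mid U_{t_-}\}=\frac{\mathrm dP_{U_{t_+}}}{\mathrm dP_{U_{t_-}}}(U_{t_-}).$$

The functions $h^*$ and $q^*$ are the outcome and treatment bridges. Only one of them will need to exist. Qiu et al. assume Condition 4, but our proofs do not call on it.

## 4 Doubly robust identification of ATT

**Theorem 1** (Qiu et al., 2022, Theorem 2). *Assume Conditions 1 and 3. Suppose that (i) Condition 2 holds with $h^*=h$, or (ii) Condition 5 holds with $q^*=q$. Then, for every $t_-$ and $t_+$,*
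$$\phi^*(t_+)=E\{Y_{t_+}-h(W_{t_+})\}-E\big[q(Z_{t_-})\{Y_{t_-}-h(W_{t_-})\}\big].\tag{1}$$

The error in (1) is the post-treatment mean of the residual $Y_t(0)-h(W_t)$ minus its weighted pre-treatment mean. A correct $h$ makes both means zero, and a correct $q$ makes them equal. The proof is in Section S2.1.

## 5 Doubly robust inference about ATT

Let $h_\alpha$, $q_\beta$ and $\phi_\lambda$ be finite-dimensional models for the two bridges and the ATT. Fix vector-valued functions $g_h$ and $g_q$. With two centering parameters $\psi$ and $\psi_-$, put $\theta=(\alpha,\beta,\lambda,\psi,\psi_-)\in\Theta$ and
$$G_t(\theta)=\begin{pmatrix}
\mathbb 1(t\le T_0)\,\{Y_t-h_\alpha(W_t)\}\,g_h(Z_t)\\
\mathbb 1(t> T_0)\,\{\psi-g_q(W_t)\}\\
\mathbb 1(t\le T_0)\,\{q_\beta(Z_t)g_q(W_t)-\psi\}\\
\mathbb 1(t> T_0)\,\{\phi_\lambda(t)-Y_t+h_\alpha(W_t)+\psi_-\}\\
\mathbb 1(t\le T_0)\,[\psi_--q_\beta(Z_t)\{Y_t-h_\alpha(W_t)\}]
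\end{pmatrix}.$$
For a possibly random, symmetric, positive semidefinite matrix $\Omega_T$, define
$$V_T(\theta)=\frac1T\sum_{t=1}^TG_t(\theta),\qquad Q_T(\theta)=V_T(\theta)^\top\Omega_TV_T(\theta).$$
The estimator $\hat\theta_T$ is any measurable minimizer of $Q_T$ over $\Theta$. The population moment function is $V(\theta)=\lim_{T}E\{V_T(\theta)\}$.

**Condition 6.** (i) The function $V$ has exactly one zero $\theta_\infty$ in $\Theta$, and $E\{G_t(\theta_\infty)\}=0$ for every $t$. (ii) Condition 2 holds with $h^*=h_{\alpha_\infty}$, or Condition 5 holds with $q^*=q_{\beta_\infty}$.

**Condition 7.** The set $\Theta$ is compact and each $G_t$ is continuous. In probability, $\sup_\Theta|V_T-V|\to0$ and $\Omega_T\to\Omega$, where $\Omega$ is nonrandom and positive definite.

**Condition 8.** (i) The point $\theta_\infty$ is interior to $\Theta$ and each $G_t$ is continuously differentiable. With $J=\lim_TE(\nabla V_T)$, we have $\sup_\Theta|\nabla V_T-J|\to0$ in probability. (ii) The matrix $R=J(\theta_\infty)$ has full column rank. (iii) With $\Sigma=\lim_T\operatorname{var}\{\sqrt T\,V_T(\theta_\infty)\}$ and $B=R^\top\Omega\Sigma\Omega R$,
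$$\sqrt T\,R^\top\Omega V_T(\theta_\infty)\overset d\to \mathrm N(0,B).$$

Condition 7 collects Conditions S3–S5 and S7 of Qiu et al., and Condition 8 collects their S6, S8 and S9. We have written the uniqueness in 6(i) and the rank in 8(ii) in their usual GMM forms. Section S1 shows why the printed versions have to be read this way.

**Theorem 2** (Qiu et al., 2022, Theorem 3). *Assume Conditions 1, 3, 6 and 7.*

*(a) We have $\phi_{\lambda_\infty}(t_+)=\phi^*(t_+)$ for every $t_+$, and $\hat\theta_T\to\theta_\infty$ in probability.*

*(b) If Condition 8 also holds, then with $A=R^\top\Omega R$,*
$$\sqrt T(\hat\theta_T-\theta_\infty)\overset d\to \mathrm N(0,A^{-1}BA^{-1}).$$

*(c) Suppose in addition that $\lambda\mapsto\phi_\lambda(t_+)$ is differentiable at $\lambda_\infty$ with gradient $\dot\phi$, and let $\Pi$ be the matrix with $\Pi\theta=\lambda$. Then*
$$\sqrt T\{\phi_{\hat\lambda_T}(t_+)-\phi^*(t_+)\}\overset d\to \mathrm N\big(0,\ \dot\phi^\top\Pi A^{-1}BA^{-1}\Pi^\top\dot\phi\big).$$

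The proof, in Section S2.2, uses a single property of the estimator:
$$Q_T(\hat\theta_T)\le Q_T(\theta)\qquad\text{for all }\theta\in\Theta.\tag{2}$$
Passing to the limit in (2) gives consistency. Passing to the limit after magnifying around $\theta_\infty$ turns (2) into a linear least squares problem, whose solution gives the limit distribution.

## 6 Discussion

It is customary to magnify the estimation error by $\sqrt T$, and one must then prove that the magnified error stays bounded. A scale that contains the remainder removes this task, and the root-$T$ rate becomes part of the conclusion. Since the proof never sets the gradient of $Q_T$ to zero, it also applies to approximate minimizers and to convex constraints, such as nonnegative donor weights (Remark S2). As in Qiu et al. (2022), the laws of large numbers and the central limit theorem for the moments are hypotheses, to be checked for the time series at hand.

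# Supplementary Materials

## S1 Technical details on the conditions

Our statement departs from the printed one in three places.

*Rank.* Condition S6 of Qiu et al. gives the rank of $R$ as $\dim\alpha+\dim\beta+1$, which is less than $\dim\theta$. Their conclusion contains $A^{-1}$, which exists only if $R$ has full column rank.

*Transposes.* In the variance in Theorem 2(c), we have exchanged $\Pi$ and $\Pi^\top$ so that the product is defined.

*Uniqueness.* Their Condition 6(i) asks for a unique $\theta$ with $E\{G_t(\theta)\}=0$ for all $t$. They explain it as the standard GMM requirement that the population moment equation have one solution, and that is what we assume. The two wordings agree when $E\{G_t(\theta)\}$ is constant in time on each side of the intervention, because each block of $G_t$ is active on one side only. In general, a unique common solution of the period-by-period equations does not suffice for consistency.

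**Example S1.** Let $U_t=W_t=Z_t=Y_t(0)=0$, and let the $Y_t(1)$ be independent standard normal variables. Take
$$g_h=g_q=1,\quad h_\alpha=\alpha,\quad q_\beta=\beta,\quad \phi_\lambda(t)=2^{T_0-t}\lambda,\quad\Omega_T=I,\quad\Theta=[-2,2]^5.$$
The only common solution of the period-by-period equations is $(0,1,0,1,0)$. Both bridges are correct there, and Conditions 1–5 and 7 hold.

The square matrix $\nabla V_T$ is nonsingular everywhere: it is triangular with nonzero diagonal when the rows are ordered $1,2,3,5,4$ and the parameters $\alpha,\psi,\beta,\psi_-,\lambda$. An interior minimizer of $Q_T$ is therefore a zero of $V_T$. At such a zero $\alpha=\psi_-=0$, so $|\lambda|\ge|\sum_{t>T_0}Y_t|$. The right side exceeds $2$ with probability tending to one. On that event every minimizer lies on the boundary of $\Theta$, so the estimator is inconsistent.

## S2 Proofs

### S2.1 Proof of Theorem 1

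Put $e_t=Y_t(0)-h(W_t)$. By Condition 3, one function $m$ satisfies $E(e_t\mid U_t)=m(U_t)$ for all $t$. By Condition 1, $E(e_{t_-}\mid U_{t_-},Z_{t_-})=m(U_{t_-})$ as well. The right side of (1) minus the left side is therefore
$$E(e_{t_+})-E\{q(Z_{t_-})e_{t_-}\}=E\{m(U_{t_+})\}-E\big[E\{q(Z_{t_-})\mid U_{t_-}\}\,m(U_{t_-})\big].$$
In case (i), $m(U_t)=0$ almost surely for every $t$, so both terms vanish. In case (ii), the inner expectation is the density of $P_{U_{t_+}}$ with respect to $P_{U_{t_-}}$, so the two terms are equal. ∎

**Remark S1.** Case (ii) works with any function of $(Y_t(0),W_t)$ in place of $e_t$, provided the expectations exist. Taking $f\{Y_t(0)\}$ gives $E[f\{Y_{t_+}(0)\}]=E\{q^*(Z_{t_-})f(Y_{t_-})\}$. Taking indicator functions of $W_t$ shows that $E\{q^*(Z_{t_-})\mid W_{t_-}\}$ is a density of $P_{W_{t_+}}$ with respect to $P_{W_{t_-}}$. These are the weighting formulas in Theorem 1 of Qiu et al. (2022).

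### S2.2 Proof of Theorem 2

**The target.** The fourth block of $G_{t_+}(\theta_\infty)$ and the fifth block of $G_{t_-}(\theta_\infty)$ have mean zero. Subtracting these equations eliminates $\psi_-$ and shows that $\phi_{\lambda_\infty}(t_+)$ is the right side of (1) with $h=h_{\alpha_\infty}$ and $q=q_{\beta_\infty}$. By Condition 6(ii) and Theorem 1, it equals $\phi^*(t_+)$.

**Reduction to one sample path.** A sequence converges in probability to a limit if and only if every subsequence has a further subsequence converging to that limit almost surely (Durrett, 2019, Theorem 2.3.2). If the samples for different $T$ are defined on different spaces, we place them on the product space. To prove (3) and (4) below in probability, we may thus pass to a subsequence and fix a sample path on which the assumed limits in probability are ordinary limits. The function $V$, and $J$ under Condition 8, is then a uniform limit of continuous functions and so is continuous.

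**Comparison at the original scale.** Let $\theta$ be a limit point of $\hat\theta_T$. Passing to the limit in $Q_T(\hat\theta_T)\le Q_T(\theta_\infty)$ gives $|V(\theta)|_\Omega\le|V(\theta_\infty)|_\Omega=0$. Hence $\theta=\theta_\infty$, and since $\Theta$ is compact,
$$\hat\theta_T\to\theta_\infty.\tag{3}$$
This proves (a).

**Comparison at a smaller scale.** Now assume Condition 8, and put
$$\xi_T=V_T(\theta_\infty),\qquad K=A^{-1}R^\top\Omega,\qquad r_T=\hat\theta_T-\theta_\infty+K\xi_T,\qquad s_T=T^{-1/2}+|\xi_T|+|r_T|.$$
Then $s_T\to0$, by (3) and because $\xi_T\to V(\theta_\infty)=0$. By the definition of $s_T$, the vectors
$$x_T=\xi_T/s_T,\qquad u_T=(\hat\theta_T-\theta_\infty)/s_T=r_T/s_T-Kx_T$$
are bounded. Let $(x,u)$ be a limit point of $(x_T,u_T)$, and work along a subsequence converging to it.

If $v_T\to v$, the segment from $\theta_\infty$ to $\theta_\infty+s_Tv_T$ shrinks to $\theta_\infty$. It therefore eventually lies in $\Theta$, and $\nabla V_T\to R$ uniformly on it. Hence
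$$\frac{V_T(\theta_\infty+s_Tv_T)}{s_T}=x_T+\int_0^1\nabla V_T(\theta_\infty+\tau s_Tv_T)\,v_T\,\mathrm d\tau\ \longrightarrow\ x+Rv.$$
For any fixed $v$ and all large $T$, (2) gives $Q_T(\theta_\infty+s_Tu_T)\le Q_T(\theta_\infty+s_Tv)$. Dividing by $s_T^2$ and passing to the limit, we get
$$|x+Ru|_\Omega\le|x+Rv|_\Omega\qquad\text{for every }v.$$
This linear least squares problem has the unique solution $u=-Kx$. Since the limit point was arbitrary, $r_T/s_T=u_T+Kx_T\to0$. Equivalently,
$$\frac{|r_T|}{T^{-1/2}+|\xi_T|}\to0.\tag{4}$$

**The limit distribution.** By the reduction, (4) holds in probability. Since $E(\xi_T)=0$, we have $T\,E|\xi_T|^2\to\operatorname{tr}\Sigma$, so the denominator in (4) is $O_p(T^{-1/2})$. Thus $\sqrt T\,r_T=o_p(1)$, that is,
$$\sqrt T(\hat\theta_T-\theta_\infty)=-A^{-1}\sqrt T\,R^\top\Omega\,\xi_T+o_p(1).$$
Condition 8(iii) and Slutsky's theorem give (b). By (a), (b) and differentiability at $\lambda_\infty$,
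$$\sqrt T\{\phi_{\hat\lambda_T}(t_+)-\phi^*(t_+)\}=\dot\phi^\top\Pi\,\sqrt T(\hat\theta_T-\theta_\infty)+o_p(1),$$
which gives (c). ∎

**Remark S2.** Two known extensions follow from the same proof.

First, $\hat\theta_T$ need only minimize $Q_T$ up to $o_p(1/T)$, as in Pakes and Pollard (1989). The error disappears in both comparisons because $s_T^2\ge1/T$.

Second, if $\Theta$ is convex, $\theta_\infty$ may lie on its boundary, as in Andrews (1999). Let $C$ be the cone generated by $\Theta-\theta_\infty$, and let $P$ be the projection onto its closure $\bar C$ in the norm $|\cdot|_A$. This map is Lipschitz and positively homogeneous. Redefine $r_T=\hat\theta_T-\theta_\infty-P(-K\xi_T)$. In the second comparison, $u\in\bar C$ and every $v\in C$ is admissible, so $u=P(-Kx)$. Then (4) follows as before, and the limit in (b) becomes the image of $\mathrm N(0,A^{-1}BA^{-1})$ under $P$.
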